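# Cox-SCAFFOLD: the communication cost of efficient Cox regression in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cox model is the standard tool for time-to-event data, and such data are often held by hospitals that cannot pool them. Its score centers each covariate by a mean over all subjects still at risk, so it does not split across clients. Exact Federated Learning (FL) algorithms aggregate this mean at every event time, at a cost linear in the number of events. Algorithms that use local means are cheap, but they can lose all the information when clients are heterogeneous. We determine, up to logarithmic factors, how much communication is needed to match the pooled estimator. We adapt the control variates that BN-SCAFFOLD applies to Batch Normalization statistics, and show that a correction that is exactly balanced across clients adds no bias to the score at the true parameter. With $n$ subjects and $K$ clients, the resulting algorithm exceeds the mean squared error of the pooled estimator by at most $\varepsilon^2/n$, using $\tilde O(K/\varepsilon)$ bits in total. It needs no similarity between clients, no minimum client size and no smoothness of the baseline hazard. We prove that $\Omega(K/\varepsilon)$ bits are necessary, for any number of rounds. We also prove that matching the pooled estimator on arbitrary datasets takes $\Omega(n^{1/3})$ bits, so the saving cannot come from numerical approximation alone.

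## 1 Introduction

Clinical studies often measure the time to an event, such as relapse or death. The proportional hazards model of Cox [1] relates this time to covariates and leaves the baseline hazard unspecified. Its coefficients are estimated by maximizing the partial likelihood, which is asymptotically normal and semiparametrically efficient [2, 3]. In cross-silo FL, the records stay at their hospitals and a server coordinates the estimation.

The partial likelihood compares each subject who fails with everyone still at risk, across all clients. The risk set thus plays the role that the batch plays in Batch Normalization (BN), and heterogeneity causes a similar problem. If each client uses its own risk set, the fitted model is the stratified one [4], which discards all comparisons between clients. When one hospital holds the treated patients and the others hold the controls, as in an external control arm [5], the stratified score for the treatment effect is identically zero.

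In this work, we ask whether heterogeneous clients can reach the accuracy of the pooled estimator with communication that is essentially independent of the number of subjects, and how the cost depends on the efficiency required.

### 1.1 Related work

**Cox regression in Federated Learning.** WebDISCO [6] and FedECA [5] compute the pooled estimator exactly, by aggregating risk-set sums at every event time. ODAC [7] reduces the number of rounds, but also uses sums indexed by event times. Andreux et al. [4] avoid the difficulty by moving to a discrete-time model. Bayle et al. [8] work with local partial likelihoods of identically distributed clients, and Li et al. [9] approximate the score from local summaries. Hung and Yu [10] study privacy constraints. In the centralized setting, Zeng et al. [11] analyze mini-batch risk sets, and Iashchinskaia and Gladin [12] group neighboring risk sets to speed up optimization. For arbitrary heterogeneity and an arbitrary baseline hazard, the only earlier guarantees of pooled efficiency that we know cost communication linear in the number of events. We know of no earlier lower bound on the bits needed for efficiency in this model.

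**Control variates and other tools.** SCAFFOLD [13] corrects local gradients with control variates. Quintana et al. [14] apply such a correction to the statistics inside a BN network, so that they need not be aggregated layer by layer. That idea is our starting point. The freedom to choose predictable weights in a martingale estimating equation is classical, for example in the two-sample estimators of Begun and Reid [15]. Our construction also uses unbiased rounding [16], geometric reporting thresholds [17] and systematic sampling [18]. Our lower bound combines the integration by parts behind the van Trees inequality [19] with a mean-square version of the Gap-Hamming bound [20, 21], which we prove directly. Proposition 5.2 is related to the bounds of Gopalan et al. [22] on estimating the Greater-Than function.

### 1.2 Contributions

- We define a family of *balanced* corrections of the risk-set statistics. A correction of accuracy $\alpha$ moves the estimator by only $\tilde O(\alpha/\sqrt n)$, and changes its mean squared error by only $\tilde O(\alpha^2/n)$ (Theorem 3.1).
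- We propose Cox-SCAFFOLD, which has excess mean squared error $\varepsilon^2/n$ and uses $\tilde O(K/\varepsilon)$ bits (Theorem 4.1). In particular, polylogarithmically many bits per client, on average, suffice for full asymptotic efficiency.
- We prove a matching $\Omega(K/\varepsilon)$ lower bound for all interactive protocols (Theorem 5.1), and an $\Omega(n^{1/3})$ lower bound for protocols that must work on arbitrary data (Proposition 5.2).

## 2 Cox regression in Federated Learning

### 2.1 The Cox model

Subject $i\in\{1,\dots,n\}$ has a covariate $z_i\in\mathbb R^d$ and a censoring time $C_i\in[0,1]$. Both are deterministic and arbitrary; for a random design with independent censoring, one conditions on them. The event times $T_i$ are independent, with hazard $\lambda(t)e^{\beta^*\cdot z_i}$, where $\lambda$ and $\beta^*$ are unknown. We observe $z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$.

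Let $Y_i(t)=\mathbf 1\{X_i\ge t\}$ and $N_i(t)=\delta_i\mathbf 1\{X_i\le t\}$. The risk-set statistics are

$$S(t;\beta)=\sum_iY_i(t)e^{\beta\cdot z_i},\qquad Q(t;\beta)=\sum_iY_i(t)e^{\beta\cdot z_i}z_i,\qquad m=Q/S .$$

The loss and the score are

$$F(\beta)=\frac1n\sum_i\delta_i\big[\log S(X_i;\beta)-\beta\cdot z_i\big],\qquad U(\beta)=-n\nabla F(\beta)=\sum_i\delta_i\big[z_i-m(X_i;\beta)\big].$$

The *pooled estimator* $\hat\beta$ is a minimizer of $F$ over the ball $\Theta=\{\|\beta\|\le B\}$.

### 2.2 Federated Learning setting

The subjects are partitioned into nonempty sets $I_1,\dots,I_K$, one per client. We write $S_k$, $Q_k$ and $m_k=Q_k/S_k$ for the statistics computed on $I_k$.

Each client has a private two-way link with the server. The bits already sent on a link determine whose turn it is. A client's next bit depends on those bits, on its data and on random coins. The server sees all links and outputs $\tilde\beta\in\Theta$. The *cost* is the expected total number of bits, in both directions.

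We consider two goals:

$$\mathbb E\|\tilde\beta-\hat\beta\|^2\le\varepsilon^2/n, \tag{P}$$

$$\mathbb E\|\tilde\beta-\beta^*\|^2\le\mathbb E\|\hat\beta-\beta^*\|^2+\varepsilon^2/n. \tag{E}$$

Goal (P) asks for the pooled estimator up to $O(\varepsilon)$ standard errors. Goal (E) asks for relative efficiency $1-O(\varepsilon^2)$. It does not follow from (P), for which the triangle inequality gives only $1-O(\varepsilon)$.

### 2.3 The BN-SCAFFOLD correction

BN-SCAFFOLD [14] normalizes with

$$\text{current local statistic}\;-\;\text{stale local statistic}\;+\;\text{stale global statistic}. \tag{1}$$

We apply this correction to $m_k(t)$, with staleness measured along the time axis of the study. The main difficulty is that an error $\alpha$ in each mean may change the score by $\alpha n$, whereas the statistical fluctuation of the score is only $\sqrt n$. The errors must therefore be made to cancel.

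## 3 Convergence with corrected risk-set statistics

### 3.1 Assumptions for the analysis

**Assumption 3.1 (Boundedness).** We have $\|z_i\|\le1$ and $\|\beta^*\|\le B-1$. The baseline hazard is measurable, with $0\le\lambda\le L$ for some $L\ge1$.

**Assumption 3.2 (Pooled information).** For some $\kappa\in(0,1]$, $\mathbb E\nabla^2F(\beta^*)\succeq\kappa I$.

Nothing is assumed about any single client. The bound $L$ serves only to fix the precision of time stamps, and enters the cost through $\log L$. The protocol knows $n,K,d,B,L,\kappa$.

The letter $C$ denotes quantities bounded by a fixed polynomial in $d$, $e^B$ and $1/\kappa$, and may change between occurrences. The notation $\tilde O$ hides such quantities and powers of $\log(nL)$. We set

$$\mu=\tfrac12\kappa e^{-4B},\qquad R=2\big\lceil\tfrac2\mu\log(2Bn^3)\big\rceil,\qquad\Gamma=\Theta\cap n^{-4}\mathbb Z^d,\qquad \nu=\sqrt{(\log n)/n}.$$

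### 3.2 Convergence theorem

**Definition 1.** A *balanced correction of accuracy $\alpha$* is a rule that takes $\beta\in\Theta$, the set of subjects at risk at time $t$, and random coins. For each client with $S_k>0$ it returns a vector $\tilde m_k(t;\beta)$, such that

$$\sum_kS_k(\tilde m_k-m)=0, \tag{2}$$

$$\|\tilde m_k-m\|_\infty\le\alpha, \tag{3}$$

$$\|\mathbb E_{\rm coins}\tilde m_k-m\|_\infty\le\alpha^2. \tag{4}$$

At global step $r$, fresh coins independent of the data are drawn and used for all $t$. The corrected score is

$$\tilde U_r(\beta)=\sum_k\sum_{i\in I_k}\delta_i\big[z_i-\tilde m_k(X_i;\beta)\big].$$

An *associated algorithm* produces $\beta_0,\dots,\beta_R\in\Gamma$, where $\beta_r$ depends only on the data and on the coins of earlier steps. With probability at least $1-n^{-10}$, it satisfies

$$\big\|\beta_{r+1}-{\rm Proj}_\Theta\big(\beta_r+\tilde U_r(\beta_r)/n\big)\big\|\le n^{-3}\qquad\text{for all }r<R. \tag{5}$$

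**Theorem 3.1.** Under Assumptions 3.1 and 3.2, there is $C$ such that, for $n\ge C$ and $1/n\le\alpha\le1/C$, every algorithm of Definition 1 satisfies

$$\mathbb E\|\beta_R-\hat\beta\|^2\le\frac{C\alpha^2\log n}{n},\qquad\Big|\mathbb E\|\beta_R-\beta^*\|^2-\mathbb E\|\hat\beta-\beta^*\|^2\Big|\le\frac{C\alpha^2\log n}{n}.$$

The proof is in Appendix B. Events occur at client $k$ at rate $\lambda(t)S_k(t;\beta^*)$. At $\beta=\beta^*$, condition (2) therefore cancels the drift of the score error at every instant, whatever $\lambda$ is. What remains is a martingale, of size $\alpha\sqrt n$ by (3). Condition (4) makes the resulting error nearly uncorrelated with that of the pooled estimator.

## 4 The Cox-SCAFFOLD algorithm

We now build a balanced correction that is cheap to communicate. Fix a resolution $\tau\le1/2$ such that $1/\tau$ is an integer.

**Local control variates.** Consider the grid $\{2^a(1+b\tau):a\in\mathbb Z,\ b=0,\dots,1/\tau-1\}$. For $x>0$, let $x^-\le x<x^+$ be its neighbors in the grid. Define $q_v(x)=x^+$ if $v<(x-x^-)/(x^+-x^-)$, and $q_v(x)=x^-$ otherwise. Set $q_v(0)=0$. The map $q_v$ is nondecreasing, has relative error at most $\tau$, and is unbiased when $v$ is uniform on $[0,1]$.

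Client $k$ draws one uniform $v_k$ and forms

$$\hat S_k=q_{v_k}(S_k),\qquad\hat W_{k,j}=q_{v_k}(Q_{k,j}+2S_k),\qquad\hat Q_{k,j}=\hat W_{k,j}-2\hat S_k\qquad(j\le d). \tag{6}$$

The functions $\hat S_k$ and $\hat W_{k,j}$ are nonincreasing in $t$, so each has only $\tilde O(1/\tau)$ jumps.

**Global control variates.** Let $\hat S=\sum_k\hat S_k$, $\hat Q=\sum_k\hat Q_k$ and $\hat m=\hat Q/\hat S$. The function $\hat m$ can jump whenever any summary does, so sending it to everyone could cost $K^2/\tau$ messages. Rounding it in the same way for all clients would break (2). The server therefore rounds it up for some clients and down for others.

Let $P_k=\sum_{l\le k}\hat S_l/\hat S$, with $P_0=0$. The server draws one uniform $u\in[0,1]$ and, when $\hat S_k>0$, sets

$$e_{k,j}=\frac{\tau}{P_k-P_{k-1}}\int_{P_{k-1}}^{P_k}\Big(\big\lfloor\hat m_j/\tau+u+x\big\rfloor-\lfloor u+x\rfloor\Big)dx,\qquad c_k=\hat Q_k-\hat S_ke_k. \tag{7}$$

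When $\hat S_k=0$, it sets $c_k=0$. The corrected statistic is

$$\tilde m_k=m_k-\frac{c_k}{S_k}=m_k+\frac{\hat S_k}{S_k}\Big(e_k-\frac{\hat Q_k}{\hat S_k}\Big). \tag{8}$$

This is the correction (1), with a factor $\hat S_k/S_k$ that keeps the balance exact between updates.

**Algorithm 1: Cox-SCAFFOLD**

Set $\beta_0=0$ and $h=1/\lceil Ln^{13}\rceil$. For $r=0,\dots,R-1$:

1. The server sends $\beta_r$ to all clients.
2. Each client evaluates (6) at $\beta_r$ on the time grid $h\mathbb Z\cap[0,1]$. It sends the initial values and the jumps.
3. The server evaluates (7) on this grid. It sends client $k$ the initial value and the jumps of $c_k$, with precision $n^{-4}$.
4. Client $k$ sends $\sum_{i\in I_k}\delta_i\big[z_i-m_k(X_i)+c_k(h\lfloor X_i/h\rfloor)/S_k(X_i)\big]$, with precision $n^{-4}$.
5. The server adds these vectors, divides by $n$ and adds the result to $\beta_r$. It projects on $\Theta$ and rounds each coordinate toward zero to obtain $\beta_{r+1}\in\Gamma$.

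Return $\tilde\beta=\beta_R$.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, let $n\ge C$ and $n^{-1/2}\le\varepsilon\le1$. For a suitable $\tau$, Algorithm 1 satisfies both (P) and (E). It uses at most $C\log n$ rounds, and its cost is at most

$$C\,\frac K\varepsilon\,(\log n)^{5/2}\log(nL).$$

The proof is in Appendix C. Taking $\varepsilon=1/\log n$ gives $\sqrt n(\tilde\beta-\hat\beta)\to0$ in mean square. The output then has the same limit law as the pooled estimator, for any number of clients $K\le n$.

## 5 Comparison of FL algorithms

The cost in Theorem 4.1 is optimal up to logarithms, even for an external control arm with one binary covariate.

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $K\ge2$ and $\varepsilon\le c$, and let $n\ge C(K/\varepsilon+\varepsilon^{-10})$ be a multiple of $2(K-1)$. Consider the instances that satisfy Assumptions 3.1 and 3.2 with $d=1$, $B=L=2$ and $\kappa=1/20$. A protocol that satisfies (E) on all of them has cost at least $cK/\varepsilon$ on one of them. The same holds for (P).

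The next result shows that a polylogarithmic cost must rely on the statistical model.

**Proposition 5.2.** There are absolute constants $c,C>0$ with the following property. Let $K=2$, $d=1$ and $B=2$, and let $n\ge C$ be even. Consider all datasets with $z_i\in\{0,1\}$ and $F''\ge c$ on $\Theta$. A protocol with $\mathbb E_{\rm coins}(\tilde\beta-\hat\beta)^2\le1/n$ on each of them has cost at least $cn^{1/3}$ on one of them.

Both results allow shared coins and any number of rounds. They are proved in Appendices D and E.

**Table 1.** Total communication with heterogeneous clients and $\Theta(n)$ events.

| FL algorithm | Bits | Guarantee |
|---|---|---|
| Sending the records | $\tilde O(n)$ | pooled estimator |
| Aggregation at every event [5, 6] | $\tilde O(Kn)$ | pooled estimator |
| Local risk sets | $\tilde O(K)$ | may not identify $\beta^*$ |
| Any protocol valid on arbitrary data ($K=2$) | $\Omega(n^{1/3})$ | (P) with $\varepsilon=1$ |
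| **Cox-SCAFFOLD** | $\tilde O(K/\varepsilon)$ | (P) and (E) |
| **Any protocol** | $\Omega(K/\varepsilon)$ | (P) or (E) |

For a smooth, strongly convex loss that splits across clients, gradient descent achieves (P) at a cost polylogarithmic in $n/\varepsilon$. Theorem 5.1 shows that Cox regression is harder: an efficiency loss $\eta$ costs $\tilde\Theta(\eta^{-1/2})$ bits per client.

## 6 Conclusions and discussion

Control variates on the risk-set statistics, once balanced across clients, reduce the dependence of federated Cox regression on the number of events from linear to polylogarithmic. In the range of Theorem 5.1, the optimal cost of excess risk $\varepsilon^2/n$ is $\tilde\Theta(K/\varepsilon)$.

**Limitations.** The bounds match in $K$ and $\varepsilon$. We have not optimized the logarithms, the dependence on $d$, $B$ and $\kappa$, or the sample size required in Theorem 5.1. The upper bound controls the total traffic, and some links may carry more than the average. The cancellation requires a correctly specified model with a common baseline hazard, and we treat neither time-varying covariates nor delayed entry. We make no privacy claim and report no experiments.

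# Appendix

Appendix A collects the lemmas used throughout. Appendices B and C prove the upper bounds, and Appendices D and E prove the lower bounds.

## A Fundamental lemmas

The processes $M_i(t)=N_i(t)-\int_0^tY_ie^{\beta^*\cdot z_i}\lambda$ are orthogonal martingales, and the subtracted integral is the predictable variation of $M_i$ [2]. Almost surely, no two events coincide. Let $A=\int_0^1S(t;\beta^*)\lambda(t)\,dt$.

**Lemma A.1 (Martingale bound).** We have $\mathbb P(A>2n)\le(2/e)^n$. If the processes $H_i$ are predictable with $|H_i|\le a$, then for every $x>0$,

$$\mathbb P\Big(\Big|\sum_i\int H_i\,dM_i\Big|\ge2a(\sqrt{nx}+x),\ A\le2n\Big)\le2e^{-x}.$$

*Proof.* The variable $A$ is the sum of the cumulative hazards at the times $X_i$. These are independent, and each is stochastically dominated by a unit exponential. Hence $\mathbb Ee^{A/2}\le2^n$, which gives the first claim.

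For a square-integrable martingale $M$ that starts at zero and has jumps bounded by $a$, Lemma 2.1 of [23] states that

$$\mathbb P(M_1\ge y,\ \langle M\rangle_1\le v)\le\exp\Big(-\frac{y^2}{2(ay+v)}\Big).$$

Apply it to both signs, with $v=2na^2$ and $y=2a(\sqrt{nx}+x)$. These satisfy $y^2\ge2x(ay+v)$. ∎

**Lemma A.2 (Pooled estimator).** We always have $0\preceq\nabla^2F\preceq I$, and $\nabla^2F$ is $8$-Lipschitz. For $n\ge C$, with probability at least $1-Cn^{-10}$,

$$\nabla^2F\succeq\mu I\text{ on }\Theta,\qquad\|\hat\beta-\beta^*\|\le C\nu,\qquad\nabla F(\hat\beta)=0.$$

*Proof.* We have $n\nabla^2F(\beta)=\sum_i\delta_iV(X_i;\beta)$, where $V$ is the covariance of the covariates at risk, under weights proportional to $e^{\beta\cdot z}$. The derivative of $V$ is a third central moment. The first two claims follow from $\|z_i\|\le1$.

Replace one time $T_l$ by an independent copy. In any entry of $\sum_i\delta_iV(X_i;\beta^*)$, the term $i=l$ changes by at most $2$. For an event $i\ne l$, let $r_i$ count the subjects other than $l$ at risk at $X_i$. Subject $l$ has relative weight at most $e^{2B}/r_i$, so the term $i$ changes by at most $6e^{2B}/r_i$. The $r_i$ are almost surely distinct positive integers, so the total change is at most $C\log n$.

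Azuma's inequality for the Doob martingale now gives $\|\nabla^2F(\beta^*)-\mathbb E\nabla^2F(\beta^*)\|\le C\nu\log n\le\kappa/2$, with probability at least $1-n^{-10}$. The normalized weights at any $\beta\in\Theta$ are at least $e^{-4B}$ times those at $\beta^*$. Hence $V(t;\beta)\succeq e^{-4B}V(t;\beta^*)$, which proves strong convexity.

Finally, $U(\beta^*)=\sum_i\int(z_i-m(t;\beta^*))\,dM_i$. Lemma A.1 gives $\|\nabla F(\beta^*)\|\le C\nu$ with the required probability. Strong convexity yields $\|\hat\beta-\beta^*\|\le\|\nabla F(\beta^*)\|/\mu$. This is less than $1$ for $n\ge C$, so $\hat\beta$ is interior. ∎

Let $\Pi_k$ denote the string of bits exchanged on link $k$.

**Lemma A.3 (Product structure).** Fix the coins, and suppose that the clients' datasets are independent. They remain independent given $(\Pi_1,\dots,\Pi_K)$, and the conditional law of dataset $k$ depends on the transcripts only through $\Pi_k$.

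*Proof.* Let $\mathcal A_k(\pi_k)$ be the set of datasets on which client $k$ sends its bits of $\pi_k$ when it receives the other bits of $\pi_k$. By induction on the execution, a feasible transcript $(\pi_1,\dots,\pi_K)$ occurs exactly on $\prod_k\mathcal A_k(\pi_k)$. ∎

Entropies are in nats. A string of length $l$ has a prefix-free encoding of length $2l+1$. Hence one or two strings of expected total length at most $J$, where $J\ge1$, have joint entropy at most $3J$.

**Lemma A.4 (Residual covariance).** For every $C_0\ge0$ there is $\sigma_0\in(0,1/2)$ such that the following holds for $\sigma\le\sigma_0$. Let $W$ be a random variable, and let $\Pi$ be discrete with $H(\Pi)\le3J$. Suppose that each of two random vectors $Z\in\{Z_1,Z_2\}$ in $\mathbb R^J$ satisfies

$$\mathbb E\|Z\|^2\le J,\qquad H\big(\lfloor Z/\sigma\rfloor\,\big|\,W\big)\ge J\big(\log(1/\sigma)-C_0\big). \tag{9}$$

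Let $\Sigma_l={\rm Cov}(Z_l\mid W,\Pi)$. Let $D$ be a diagonal matrix determined by $(W,\Pi)$, whose diagonal entries are at least $D_0>0$. Then

$$\mathbb E\,{\rm tr}(D\Sigma_1D\Sigma_2)\ge\sigma^4D_0^2J/2 .$$

*Proof.* Fix one of the vectors, with conditional mean $\bar Z$ and conditional covariance $\Sigma$. Let $b$ be the number of eigenvalues of $\Sigma$ below $\sigma^2$. Put $Z'=\sigma(\lfloor Z/\sigma\rfloor+\zeta)$, with $\zeta$ independent and uniform on $[0,1)^J$. Its conditional differential entropy satisfies

$$\mathsf h(Z'\mid W,\Pi)=H(\lfloor Z/\sigma\rfloor\mid W,\Pi)+J\log\sigma\ge-(C_0+3)J.$$

Let $\Sigma'=\Sigma+\sigma^2I$. Since $\|Z'-Z\|^2\le\sigma^2J$, we have $\mathbb E(Z'-\bar Z)^\top\Sigma'^{-1}(Z'-\bar Z)\le4J$. Gibbs' inequality, applied with the law $\mathcal N(\bar Z,\Sigma')$, gives

$$\mathsf h(Z'\mid W,\Pi)\le\tfrac12\mathbb E\log\det(2\pi\Sigma')+2J\le4J-\tfrac12\log\frac1{2\sigma^2}\;\mathbb Eb .$$

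The last step uses $\log\det\Sigma'\le b\log(2\sigma^2)+{\rm tr}\,\Sigma$ and $\mathbb E\,{\rm tr}\,\Sigma\le J$. For $\sigma_0$ small enough, the two bounds imply $\mathbb Eb\le J/4$.

Let $b_1,b_2$ be these counts for the two vectors. By the Courant–Fischer theorem, $D\Sigma_1D\succeq\sigma^2D_0^2E_1$ and $\Sigma_2\succeq\sigma^2E_2$, where $E_l$ is an orthogonal projection of rank $J-b_l$. Since ${\rm tr}((I-E_1)(I-E_2))\ge0$, we have ${\rm tr}(E_1E_2)\ge J-b_1-b_2$. Taking expectations concludes the proof. ∎

## B Proof of Theorem 3.1

**Step 1: the error in the score.** Fix $\beta\in\Gamma$ and the coins of step $r$. Let $g_k=m-\tilde m_k$, with $g_k=0$ when $S_k=0$. This is a function of the current risk set, so it is predictable. The error $D_r(\beta)=\tilde U_r(\beta)-U(\beta)$ equals $\sum_k\sum_{i\in I_k}\int g_k\,dN_i$. By (2),

$$D_r(\beta)=\sum_k\sum_{i\in I_k}\int g_k\,dM_i+\int\sum_kg_k\big[S_k(t;\beta^*)-S_k(t;\beta)\big]\lambda(t)\,dt .$$

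We have $|S_k(t;\beta)-S_k(t;\beta^*)|\le e^{2B}\|\beta-\beta^*\|S_k(t;\beta^*)$. By (3), the second term has norm at most $C\alpha A\|\beta-\beta^*\|$.

For the first term, apply Lemma A.1 with $x=C\log n$. Take a union bound over the coordinates, the $R$ steps and the at most $(2Bn^4+1)^d$ points of $\Gamma$. With probability at least $1-Cn^{-10}$,

$$\|D_r(\beta)\|/n\le C_1\alpha\big(\nu+\|\beta-\beta^*\|\big)\qquad\text{for all }r<R,\ \beta\in\Gamma. \tag{10}$$

Let $\bar D(\beta)=\mathbb E_{\rm coins}D_r(\beta)$. It has the same form, with integrands $\mathbb E_{\rm coins}g_k$. These are predictable, satisfy the balance condition, and are bounded by $\alpha^2$ by (4). The same argument gives

$$\|\bar D(\beta)\|/n\le C_1\alpha^2\big(\nu+\|\beta-\beta^*\|\big)\qquad\text{for all }\beta\in\Gamma. \tag{11}$$

Let $\mathcal G$ be the event on which (5), (10), (11) and the conclusions of Lemma A.2 hold. Then $\mathbb P(\mathcal G^c)\le Cn^{-10}$.

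**Step 2: distance to the pooled estimator.** Let $\Delta_r=\beta_r-\hat\beta$. On $\mathcal G$, the map $\beta\mapsto\beta-\nabla F(\beta)$ is $(1-\mu)$-Lipschitz on $\Theta$ and fixes $\hat\beta$. Also $n^{-3}\le\alpha^2\nu^2$, because $\alpha\ge1/n$. If $\alpha\le\mu/(2C_1)$, then (5) and (10) give

$$\|\Delta_{r+1}\|\le(1-\mu)\|\Delta_r\|+C_1\alpha(C\nu+\|\Delta_r\|)+n^{-3}\le(1-\mu/2)\|\Delta_r\|+C\alpha\nu .$$

The choice of $R$ ensures $2B(1-\mu/2)^{R/2}\le n^{-3}$. Hence, on $\mathcal G$,

$$\|\Delta_r\|\le C\alpha\nu\qquad\text{for }R/2\le r\le R. \tag{12}$$

Since $\|\Delta_R\|\le2B$ always, we obtain $\mathbb E\|\Delta_R\|^2\le C\alpha^2\nu^2$. This is the first claim.

**Step 3: the cross term.** Define

$$\mathcal H=\nabla^2F(\hat\beta),\qquad\xi_r=\frac{D_r(\beta_r)-\bar D(\beta_r)}n,\qquad\Xi=\sum_{r=R/2}^{R-1}(I-\mathcal H)^{R-1-r}\xi_r .$$

The coins of step $r$ are independent of the data and of $\beta_r$. Therefore $\mathbb E[\Xi\mid\text{data}]=0$. By (3), $\|\Xi\|\le CR$ always.

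On $\mathcal G$, for $r\ge R/2$, the point $\beta_r+\tilde U_r(\beta_r)/n$ is within $C\nu<1$ of $\beta^*$. The projection in (5) is then inactive. A Taylor expansion of $\nabla F$ at $\hat\beta$ gives

$$\big\|\Delta_{r+1}-(I-\mathcal H)\Delta_r-\xi_r\big\|\le\|\bar D(\beta_r)\|/n+4\|\Delta_r\|^2+n^{-3}\le C\alpha^2\nu,$$

where we used (11) and (12). Unrolling this recursion, with $\|I-\mathcal H\|\le1-\mu$, yields $\|\Delta_R-\Xi\|\le C\alpha^2\nu$ on $\mathcal G$. Since $\hat\beta$ is a function of the data,

$$\big|\mathbb E\langle\Delta_R,\hat\beta-\beta^*\rangle\big|=\big|\mathbb E\langle\Delta_R-\Xi,\hat\beta-\beta^*\rangle\big|\le C\alpha^2\nu^2+CR\,\mathbb P(\mathcal G^c)\le C\alpha^2\nu^2 .$$

Expanding $\|\beta_R-\beta^*\|^2=\|\Delta_R+(\hat\beta-\beta^*)\|^2$ proves the second claim. ∎

## C Proof of Theorem 4.1

**Lemma C.1.** Equations (6)–(8) define a balanced correction of accuracy $26\tau$.

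*Proof.* All quantities depend only on $\beta$, the current risk set and the coins. We use the identity $\int_0^1\lfloor y+x\rfloor dx=y$. Integrating (7) over $x$, and separately over $u$, gives

$$\sum_k\hat S_ke_k=\hat S\hat m,\qquad\mathbb E_ue_k=\hat m .$$

The integrand in (7) is within $1$ of $\hat m_j/\tau$, so $\|e_k-\hat m\|_\infty\le\tau$. The first identity gives $\sum_kc_k=0$, which is (2).

The summaries are unbiased, with $|\hat S_k-S_k|\le\tau S_k$ and $\|\hat Q_k-Q_k\|_\infty\le5\tau S_k$. Write

$$\hat m-m=\chi/\hat S,\qquad\chi=(\hat Q-Q)-(\hat S-S)m .$$

Then $\mathbb E\chi=0$, $\|\chi\|_\infty\le6\tau S$ and $|1/\hat S-1/S|\le2\tau/S$. It follows that $\|\hat m-m\|_\infty\le12\tau$ and $\|\mathbb E\hat m-m\|_\infty\le12\tau^2$.

By (7) and (8),

$$S_k(m-\tilde m_k)=(\hat Q_k-Q_k)-(\hat S_k-S_k)m-\hat S_k(e_k-m).$$

The right side has sup norm at most $(5+1+\tfrac32\cdot13)\tau S_k\le26\tau S_k$, which is (3). Its expectation is

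$$-S_k\,\mathbb E(\hat m-m)-\mathbb E\big[(\hat S_k-S_k)(\hat m-m)\big].$$

This has sup norm at most $24\tau^2S_k$, which gives (4). ∎

**Lemma C.2.** For every dataset, the expected number of jumps sent in one global step is at most $CK(\log n)/\tau$.

*Proof.* The functions $\hat S_k$ and $\hat W_{k,j}$ are nonincreasing, and their positive values lie in $[e^{-B}/2,\,6ne^B]$. The grid has $1/\tau$ points per factor of two. Hence the clients send at most $CK(\log n)/\tau$ jumps in total. Call their times *knots*, and condition on the summaries.

Fix a coordinate $j$. Apart from the knots of client $k$ itself, $c_{k,j}$ changes only when $e_{k,j}$ changes while $\hat S_k>0$. Put

$$a_k=\lfloor\hat m_j/\tau+u+P_k\rfloor,\qquad b_k=\lfloor u+P_k\rfloor .$$

Both sequences are nondecreasing in $k$, and $a_K-a_0=b_K-b_0=1$. So, at any time, all but at most two clients have $a_{k-1}=a_k$ and $b_{k-1}=b_k$. For those clients, $e_{k,j}=\tau(a_k-b_k)$. At each knot, with at most four exceptional clients, $e_{k,j}$ can therefore change only if $a_k$ or $b_k$ changes. Over the draw of $u$, this has probability at most $|\Delta\hat m_j|/\tau+2|\Delta P_k|$, where $\Delta$ denotes the change at the knot.

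All the $\hat S_l$ are nonincreasing, so $|\Delta P_k|\le|\Delta\log\hat S|$. Let $\hat W_j=\sum_k\hat W_{k,j}$. Then $\hat m_j+2=\hat W_j/\hat S\in[1/3,9]$, and so

$$|\Delta\hat m_j|\le9\big(|\Delta\log\hat W_j|+|\Delta\log\hat S|\big).$$

By monotonicity, these logarithmic changes sum to at most $C\log n$ over the knots after which $\hat S>0$. Summing over clients and coordinates proves the lemma. ∎

*Proof of Theorem 4.1.* The density of $T_i$ on $[0,1]$ is at most $Le^B$. So the probability that an event time lies within $h$ of another observed time is at most $2n^2Le^Bh\le n^{-10}$. Outside this event, the risk sets at $X_i$ and at $h\lfloor X_i/h\rfloor$ agree for every event $i$. Line 4 then computes the corrected score up to rounding. Since $S_k(X_i)\ge e^{-B}$ for $i\in I_k$, all roundings together move $\beta_{r+1}$ by at most $Cn^{-4}\le n^{-3}$. Thus (5) holds.

Take $1/\tau=\lceil C_2\sqrt{\log n}/\varepsilon\rceil$, with $C_2$ large enough. For $n\ge C$, the accuracy $\alpha=26\tau$ lies in the range of Theorem 3.1, which gives (P) and (E).

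On every dataset, the transmitted values have magnitude at most $Cn^2$. A jump, with its time and coordinate, therefore takes at most $C\log(nL)$ bits. Lines 1 and 4 and the initial values add $CK\log n$ bits per step. Lemma C.2 and $R\le C\log n$ give the stated cost. ∎

## D Proof of Theorem 5.1

In this appendix and the next, all constants are absolute.

**Step 1: the instances.** Let $1\le J\le1/\varepsilon$ be an integer chosen below, and let $\rho=n^{-1/4}$. Split $(0,1]$ into the bins $((j-1)/J,\,j/J]$. Draw $s$ uniformly from $[0,1]^J$, and set

$$a_j=\frac12-\frac{j-1+s_j}{4J}\in\Big[\frac14,\frac12\Big],\qquad p_j=\frac{a_j}{1-a_j}.$$

Both sequences are nonincreasing. We write $a(t)$ and $p(t)$ for the corresponding step functions.

Client 1 holds $n/2$ subjects with $z=1$. They are censored at bin endpoints, in such a way that exactly $\lfloor np_j/2\rfloor$ of them have $C_i\ge j/J$. Each other client holds $n'=n/(2(K-1))$ subjects with $z=0$ and $C_i=1$.

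The baseline hazard is $e^{\theta_j}$ on bin $j$. Draw $\beta^*,\theta_1,\dots,\theta_J$ independently of each other and of $s$, with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$. This density has Fisher information $\pi^2/\rho^2$. Define

$$\Psi=\sum_i\int(z_i-a(t))\,dM_i,\qquad\mathcal I=\frac n2\int_0^1a(t)e^{-t}dt\in\Big[\frac n{13},\frac n4\Big].$$

**Step 2: linearization of the pooled estimator.** Fix $(s,\beta^*,\theta)$. The expected numbers at risk at time $t$ with $z=1$ and with $z=0$ are $\frac n2p(t)e^{-t}$ and $\frac n2e^{-t}$, up to factors $1+O(\rho)$. Since $p(1-a)^2+a^2=a$, the martingale isometry gives

$$\mathbb E\Psi^2=(1+O(\rho))\,\mathcal I. \tag{13}$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each group on each bin. With probability at least $1-n^{-10}$, the actual numbers at risk satisfy the same approximations, uniformly in $t$. On this event, $m(t;\beta)=a(t)+O(\rho)$ for all $|\beta|\le2\rho$.

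The sum $\sum_i\delta_ia(X_i)(1-a(X_i))$ has independent bounded terms. Its mean is $(1+O(\rho))\mathcal I$, because $(1-a)(1+p)=1$. Also $nF''(\beta)=\sum_i\delta_im(X_i;\beta)(1-m(X_i;\beta))$. Hoeffding's inequality therefore shows that, with probability at least $1-2n^{-10}$,

$$nF''(\beta)=(1+O(\rho))\,\mathcal I\qquad\text{for all }|\beta|\le2\rho .$$

In particular, for $n\ge C$ every instance satisfies the assumptions with $B=L=2$ and $\kappa=1/20$.

By Lemma A.2 and the mean value theorem, $\hat\beta-\beta^*=(1+O(\rho))U(\beta^*)/\mathcal I$, except with probability $Cn^{-10}$. Both $\hat\beta-\beta^*$ and $U(\beta^*)/\mathcal I$ are always bounded. The isometry also gives

$$\mathbb E(U(\beta^*)-\Psi)^2=\mathbb E\int(a-m)^2S\lambda\,dt\le Cn\rho^2 .$$

Together with (13), these bounds imply

$$\mathbb E\big(\hat\beta-\beta^*-\Psi/\mathcal I\big)^2\le C\rho^2/n,\qquad\mathbb E(\hat\beta-\beta^*)^2\le(1+C\rho)/\mathcal I. \tag{14}$$

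**Step 3: an efficient protocol must approximate $\Psi$.** From now on, expectations include the prior. We claim that either goal implies

$$\mathbb E\big(\tilde\beta-\beta^*-\Psi/\mathcal I\big)^2\le3\varepsilon^2/n. \tag{15}$$

For (P), this follows from (14) and $n\ge C\varepsilon^{-10}$.

For (E), fix $s$. The derivative of the full log-likelihood in $\beta^*$ is $\sum_i\int z_i\,dM_i$, and its derivative in $\theta_j$ is $\sum_i\int_{{\rm bin}\,j}dM_i$. Hence $\Psi$ is its derivative in the direction $(1,-a_1,\dots,-a_J)$. Let $\Psi_0$ be the derivative of the log prior density in that direction, so that $\mathbb E[\Psi_0^2\mid s]\le(J+1)\pi^2/\rho^2$.

The likelihood is smooth, $\tilde\beta$ is bounded, and the prior vanishes on the boundary of its support. Integration by parts gives

$$\mathbb E\big[(\tilde\beta-\beta^*)(\Psi+\Psi_0)\mid s\big]=1 .$$

By (E) and (14), $\mathbb E[(\tilde\beta-\beta^*)^2\mid s]\le(1+C\rho)/\mathcal I+\varepsilon^2/n\le C/n$. By Cauchy–Schwarz, the contribution of $\Psi_0$ is at most $C\sqrt J/(\rho\sqrt n)=C\sqrt J\rho$ in absolute value. Expanding the square and using (13),

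$$\mathbb E\big[(\tilde\beta-\beta^*-\Psi/\mathcal I)^2\mid s\big]\le\frac{\varepsilon^2}n+\frac{2(1+C\rho)-2(1-C\sqrt J\rho)}{\mathcal I}\le\frac{\varepsilon^2+C\sqrt J\rho}n .$$

Since $J\le1/\varepsilon$ and $n\ge C\varepsilon^{-10}$, this proves (15).

**Step 4: entropy of the control clients.** For $k\ge2$, define $G_k\in\mathbb R^J$ by

$$G_{k,j}=\sqrt{J/n'}\,\sum_{i\in I_k}\int_{{\rm bin}\,j}dM_i .$$

It depends only on $\theta$ and on dataset $k$, and $\mathbb E\|G_k\|^2\le J$ by the isometry. Let $W=(\theta,\text{coins})$. We verify (9) for $G_k$, with an absolute $C_0$, for every $\sigma<1/2$ such that $n'\ge J/\sigma^2$.

Condition on $W$ and on the history of client $k$ before bin $j$. The sum defining $G_{k,j}$ has one term for each subject at risk. These terms are i.i.d., centered and bounded by $2$, with variance $1-\exp(-e^{\theta_j}/J)\ge1/(4J)$.

Each subject survives to time $1$ with probability at least $e^{-2}$. So at least $n'/10$ subjects are at risk, except with probability $e^{-cn'}$. In that case $G_{k,j}$ has conditional variance at least $1/40$. By the Berry–Esseen theorem, it falls in any interval of length $\sigma$ with conditional probability at most $C(\sigma+\sqrt{J/n'})\le2C\sigma$.

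The chain rule, and the fact that conditioning reduces entropy, now give

$$H(\lfloor G_k/\sigma\rfloor\mid W)\ge J\big[(1-e^{-c/\sigma^2})\log(1/\sigma)-C\big]\ge J\big(\log(1/\sigma)-C_0\big).$$

Fix $\sigma\le\sigma_0(C_0)$ with $1/\sigma$ an integer. The vector $s$ is uniform and independent of $W$, so it also satisfies (9). Set $J=\lfloor\sigma^2/(12\varepsilon)\rfloor$. The hypotheses of the theorem ensure $J\ge1$ and $n'\ge J/\sigma^2$.

**Step 5: conclusion.** Suppose that the cost is at most $(K-1)J/2$ on every instance. Then at least $(K-1)/2$ clients $k\ge2$ have $\mathbb E|\Pi_k|\le J$.

Let $\mathcal F$ be generated by $W$, $s$, $\beta^*$, the dataset of client 1 and all transcripts. Since $\mathcal I(\tilde\beta-\beta^*)$ is $\mathcal F$-measurable and $\mathcal I\le n/4$, inequality (15) gives

$$\mathbb E\,{\rm Var}(\Psi\mid\mathcal F)\le n\varepsilon^2. \tag{16}$$

Up to an $\mathcal F$-measurable term, $\Psi$ equals $-\sqrt{n'/J}\sum_{k\ge2}\langle a,G_k\rangle$. Apply Lemma A.3 conditionally on $(W,s,\beta^*)$. The vectors $G_k$ are independent given $\mathcal F$, and the conditional law of $G_k$ depends only on $(W,\Pi_k)$. With $\Sigma_k={\rm Cov}(G_k\mid W,\Pi_k)$, we obtain

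$$\mathbb E\,{\rm Var}(\Psi\mid\mathcal F)=\frac{n'}J\sum_{k\ge2}\mathbb E\big[a^\top\Sigma_ka\big]\ge\frac{n'}{16J^3}\sum_{k\ge2}\mathbb E\,{\rm tr}\big({\rm Cov}(s\mid W,\Pi_k)\,\Sigma_k\big).$$

The inequality uses $\mathbb E[aa^\top\mid W,\Pi_k]\succeq{\rm Cov}(s\mid W,\Pi_k)/(16J^2)$.

Every term is nonnegative. By Lemma A.4, each term with $\mathbb E|\Pi_k|\le J$ is at least $\sigma^4J/2$. Hence

$$\mathbb E\,{\rm Var}(\Psi\mid\mathcal F)\ge\frac{\sigma^4n}{128J^2}>n\varepsilon^2,$$

which contradicts (16). The cost therefore exceeds $(K-1)J/2\ge cK/\varepsilon$ on some instance. ∎

## E Proof of Proposition 5.2

Let $N=n/2$ and $J=\lfloor c_1n^{1/3}\rfloor$, for a small constant $c_1$. Draw $s$ and $x$ independently and uniformly from $[0,1]^J$. Split $(1/2,1]$ into $J$ equal bins, and put

$$p_j=\frac12-\frac{j-1}{10J},\qquad q_j=\frac12-\frac{j-1}{5J}.$$

We build the following dataset. Events occur at distinct times, and censoring occurs only at bin endpoints.

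- Client 1 holds $N$ subjects with $z=1$. Of these, $\lfloor N/10\rfloor$ fail before time $1/2$, and none fails later. Exactly $\lfloor N(p_j-s_j/(10J))\rfloor$ are at risk on bin $j$.
- Client 2 holds $N$ subjects with $z=0$, none of whom fails before time $1/2$. Exactly $\lfloor Nq_j\rfloor$ enter bin $j$, and $\lfloor N(1+x_j)/(20J)\rfloor$ fail inside it.

At every event, the ratio between the numbers at risk at clients 1 and 2 lies in $[3/4,7/4]$. Thus $m\ge0.8$ at $\beta=2$ and $m\le0.2$ at $\beta=-2$, which gives $U(2)<0<U(-2)$. Also $c\le F''\le1$ on $\Theta$. It follows that $U(\hat\beta)=0$ and $|U(\tilde\beta)|\le n|\tilde\beta-\hat\beta|$.

Let $\varphi_\beta(p,q)=pe^\beta/(pe^\beta+q)$. Consider an event in bin $j$ at which $Nq$ subjects of client 2 are at risk, so that $q=q_j+O(1/J)$. Uniformly in $\beta\in\Theta$,

$$m=\varphi_\beta(p_j,q)-\frac{s_j}{10J}\,\partial_p\varphi_\beta(p_j,q_j)+O(J^{-2}).$$

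The contribution of the events of client 1 does not depend on $(s,x)$. Summing over all events, we obtain functions $f_\beta$ and $g_\beta$ such that

$$U(\beta)=f_\beta(s)+g_\beta(x)+s^\top D_\beta x+O(n/J^2).$$

Here $D_\beta$ is diagonal, with entries $N\partial_p\varphi_\beta(p_j,q_j)/(200J^2)\ge cn/J^2$.

Suppose that the cost is at most $J$ on all these datasets. Condition on the coins and on both transcripts. Then $\tilde\beta$ is fixed, and $s$ and $x$ are independent by Lemma A.3. Let $\bar s,\bar x$ be their conditional means, let $\Sigma_s,\Sigma_x$ be their conditional covariances, and write $D=D_{\tilde\beta}$.

The variable $(s-\bar s)^\top D(x-\bar x)$ is orthogonal to every function of $s$ alone and to every function of $x$ alone. Its second moment is ${\rm tr}(D\Sigma_sD\Sigma_x)$. Lemma A.4 therefore gives

$$n\,\big(\mathbb E(\tilde\beta-\hat\beta)^2\big)^{1/2}\ge\big(\mathbb E\,U(\tilde\beta)^2\big)^{1/2}\ge cnJ^{-3/2}-CnJ^{-2}.$$

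For $c_1$ small and $n$ large, the right side exceeds $\sqrt n$. This contradicts $\mathbb E(\tilde\beta-\hat\beta)^2\le1/n$. ∎
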